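# Betting on the Best When the True System Is Falsified: Adaptive LQG Control over Convex Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Bet On the Best" (BOB) principle controls an unknown system as if it were the unfalsified model with the lowest optimal cost. Its justification requires the true system to remain unfalsified, so the falsification threshold is made to diverge.

We show that this is unnecessary in linear quadratic Gaussian control with observed state and positive definite weights, provided the model set is convex. Consider compact convex sets of stabilizable models and a known nonzero noise covariance of corank $c$. With sparse controller revisions and threshold $t^{-\alpha}$, $\alpha\ge0$, BOB almost surely achieves the optimal average cost in all such problems if and only if $\alpha<1/(2c+1)$. Every constant threshold gives regret of order $\sqrt N$ up to logarithms. If the noise is nondegenerate and the true system is controllable, this regret bound also holds with no prior model set, although the true system is then falsified infinitely often.

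**Key words.** Adaptive control; optimism; closed-loop identification; average cost; regret.

## 1. Introduction: the role of the true system in cost-biased adaptation

A wrong model can explain all the data generated under its own optimal controller. A certainty equivalent scheme that adopts such a model may keep it forever and pay more than the optimal cost, see Polderman (1986). Kumar and Becker (1982) proposed to avoid this by favoring models with a low optimal cost. Campi and Kumar (1998) developed the idea for linear quadratic Gaussian (LQG) control over compact model sets.

In the BOB principle of Campi (1997) and Bittanti and Campi (2006), one keeps a set of unfalsified models and selects its cheapest element. The latter paper derives optimality from two conditions:

- **i)** on average, the cost paid is the cost promised by the selected models;
- **ii)** the true system is eventually unfalsified.

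Condition ii) ensures that the promised cost does not exceed the true optimum. Bittanti and Campi secure it, for scalar systems, by letting the threshold of a least squares ellipsoid grow faster than $\log t$.

Under the name of optimism, the principle was later shown to give regret of order $\sqrt N$, up to logarithms, for multivariable systems, Abbasi-Yadkori and Szepesvári (2011). Further developments include Abeille and Lazaric (2020), Lale et al. (2022), Mete et al. (2022) and Bartos et al. (2026). These analyses all use a confidence set, or a bonus, large enough to account for the true parameter.

There are good reasons to think this indispensable. In a two-armed bandit, optimism with a fixed confidence level fails with positive probability, Banihashem et al. (2023). We shall see that the same happens in LQG control with two candidate models.

The closest result in the opposite direction that we know of is by Abeille et al. (2025). They show that *randomized* exploration needs no inflation in linear bandits with smooth, strongly convex action sets. Smoothness matters here too, but our controller uses neither randomization nor dither.

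**Objective of this paper**

We ask how small the unfalsified set can be made, once condition ii) is given up. Suppose that the state is observed, the weights are positive definite, and the Gaussian noise has a known nonzero covariance of corank $c$. Let $\mu_t$ be a nonincreasing threshold. For the implementation of BOB in Section 4 we prove the following.

- On every compact convex set of stabilizable models containing the true one, the regret is almost surely $O(\mu_N^{-c-1/2}\sqrt N\log^{c+2}N)$.
- If $\mu_t=O(t^{-1/(2c+1)})$, optimality fails in some such problem. So the critical decay exponent is exactly $1/(2c+1)$.
- If $c=0$, the true system is controllable and the threshold is constant, any closed convex model set containing the true system gives regret $\sqrt N$ up to logarithms. This includes the whole parameter space.

Bittanti and Campi suggest, in their Section 3.2, that BOB does away with the need for exciting noise. The first two results quantify this. Noise-free state equations do not prevent optimality, but each one reduces the rate at which the threshold may vanish.

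**Structure of the paper**

Section 2 gives the setting. Section 3 proves a deterministic inequality that takes the place of condition ii). Section 4 applies it to adaptive control and establishes its limits. Two technical proofs are in the appendices.

## 2. The adaptive control setting

Consider the system

$$x_{t+1}=A^\circ x_t+B^\circ u_t+Lw_{t+1},\qquad L=\begin{bmatrix}I_{n-c}\\0\end{bmatrix},\quad 0\le c<n. \tag{1}$$

The state $x_t\in\mathbb R^n$ is observed, $x_1$ is given, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. $N(0,I_{n-c})$. The cost at time $t$ is $\ell_t=x_t^TQx_t+u_t^Tu_t$, with $Q\succ0$. A change of coordinates reduces any known nonzero noise covariance and any positive definite input weight to this form.

Put $d=n+m$. Models are $n\times d$ matrices $\theta=[A\ B]$, and $\theta^\circ=[A^\circ\ B^\circ]$ lies in a known set $\Theta$. Matrix norms are Frobenius norms, $|x|_P^2=x^TPx$, and minimizers are chosen measurably.

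For stabilizable $\theta$, let $P_\theta$ be the stabilizing Riccati solution and $K_\theta$ the optimal gain. Write

$$\Phi_\theta=\begin{bmatrix}I\\K_\theta\end{bmatrix},\qquad F_\theta=\theta\Phi_\theta,\qquad J^*_\theta=\operatorname{tr}(L^TP_\theta L).$$

Then $J^*_\theta$ is the optimal average cost. For other models set $J^*_\theta=\infty$. The regret is

$$\mathrm{Reg}_N=\sum_{t=1}^N(\ell_t-J^*_{\theta^\circ}),$$

and the *ideal objective* is achieved when $\mathrm{Reg}_N/N\to0$ almost surely (a.s.).

Recall that $P_\theta=Q+K_\theta^TK_\theta+F_\theta^TP_\theta F_\theta$. Hence $\|P_\theta\|\le M$ implies

$$\|K_\theta\|^2\le nM,\qquad |F_\theta x|_{P_\theta}\le\gamma|x|_{P_\theta},\qquad \gamma:=\big(1-\lambda_{\min}(Q)/M\big)^{1/2}. \tag{2}$$

Given a bound $M\ge2$, the notation $a\lesssim b$ means $a\le CM^\kappa b$, with $\kappa$ depending only on $n,m$. In Section 3, $C$ depends only on $n,m,Q$. Afterwards it may depend on the problem and on the sample path, but not on time.

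## 3. The extrapolation principle

The mechanism can be seen in the example that Bittanti and Campi use to exhibit the failure of certainty equivalence.

**Example 1.** Take $n=m=1$, $Q=25/24$, and the models $[a\ b]$ with $b=8a/5-3/5$, $0\le a\le1$. The gain $K=-5/8$ is optimal for $[1\ 1]$. Under this gain every model has closed-loop pole $3/8$ and cost $5/3$, so the data cannot tell the models apart.

The derivative of the cost with respect to the gain, at $K=-5/8$, is a fixed positive multiple of

$$-\tfrac58+b\cdot\tfrac53\cdot\tfrac38=a-1 .$$

This is affine in the model. If it vanished on a short interval, it would vanish on the whole segment. As it is, every model with $a<1$ promises a cost below $5/3$. Thus BOB rejects $[1\ 1]$ as soon as any interval $[1-\delta,1]$ is unfalsified, wherever the true system may be. □

In general, if the unfalsified models nearly agree on the closed loop of the best one, its controller is nearly optimal for all of them. We shall express near-optimality as the smallness of a polynomial in the model. That smallness extends beyond the unfalsified set.

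### 3.1. Mathematical formalization

For a set $U$ of models and a stabilizable $\theta\in U$, define the *disagreement*

$$\varepsilon(U,\theta)=\sup_{\theta'\in U}\ \max_{0\le j<n}\|(\theta'-\theta)\Phi_\theta F_\theta^jL\| .$$

**Theorem 1.** *Let $U$ be convex, let $\theta$ be a stabilizable minimizer of $J^*$ over $U$, and let $\theta^\circ$ be stabilizable. Suppose that*

$$\bar\theta\in U\quad\text{and}\quad\bar\theta+(\theta^\circ-\bar\theta)/\rho\in U$$

*for some $\rho\ge1$. Let $M\ge2$ bound $\|\bar\theta\|$, $\|\theta^\circ\|$, $\|P_\theta\|$ and $\|P_{\theta^\circ}\|$. If $c>0$, assume also that every $\theta'\in U$ is stabilizable with $\|P_{\theta'}\|\le M$. Then*

$$|J^*_\theta-J^*_{\theta^\circ}|+\|(K_\theta-K_{\theta^\circ})L\|^2\ \lesssim\ \rho^{2c+2}\,\varepsilon(U,\theta). \tag{3}$$

The proof uses the known description of a control problem by its achievable closed-loop responses, see Wang et al. (2019).

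All functions of $z$ below are real rational matrices $X=\sum_{j\ge0}X_jz^j$ without poles in $|z|\le1$. Put $\|X\|_2^2=\sum_j\|X_j\|^2$ and $\|X\|_\infty=\max_{|z|\le1}\|X(z)\|$. For functions with $d$ rows, put

$$\langle X,Y\rangle=\sum_j\operatorname{tr}\big(X_j^T\operatorname{diag}(Q,I)Y_j\big),\qquad |X|^2=\langle X,X\rangle .$$

The norms $|\cdot|$ and $\|\cdot\|_2$ are equivalent.

Let $G_\theta=[I\ 0]-z\theta$. The equation $G_\theta X=L$ says that the columns of $X$ are noise-free state-input trajectories starting from the columns of $L$. For stabilizable $\theta$, the function $R_\theta=\Phi_\theta(I-zF_\theta)^{-1}$ is a right inverse of $G_\theta$, and

$$J^*_\theta=|R_\theta L|^2=\min\{|X|^2:G_\theta X=L\}.$$

By (2), $\|P_\theta\|\le M$ gives $\|R_\theta\|_\infty\lesssim1$.

If $G_{\theta'}$ has a right inverse $R'$, then $\theta'$ is stabilizable by the Hautus test. Moreover, $X-R'(G_{\theta'}X-L)$ is feasible for $\theta'$ for every $X$. Therefore

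$$(J^*_{\theta'})^{1/2}\le|X|+C\|R'\|_\infty\|G_{\theta'}X-L\|_2 . \tag{4}$$

Finally, Lagrange interpolation at equally spaced nodes shows that a polynomial $p$ of degree at most $j$ satisfies

$$|p(1)|\le C_j\,\rho^j\max_{0\le s\le1/\rho}|p(s)|,\qquad\rho\ge1. \tag{5}$$

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon(U,\theta)$ and

$$\theta(s)=\bar\theta+s(\theta^\circ-\bar\theta),\qquad G_s=G_{\theta(s)},\qquad T=R_\theta L,\qquad D=R_{\theta^\circ}L-T .$$

By convexity, $\theta(s)\in U$ for $0\le s\le1/\rho$.

**A) The response $T$ is almost feasible along the segment.** Set

$$\eta_s=G_sT-L=-z\,(\theta(s)-\theta)\Phi_\theta(I-zF_\theta)^{-1}L .$$

By the Cayley–Hamilton theorem, $\operatorname{adj}(I-zF_\theta)$ is a combination of $I,F_\theta,\dots,F_\theta^{n-1}$ whose coefficients are bounded by $2^n$ on $|z|\le1$. On the same disk, $|\det(I-zF_\theta)|\ge(1-\gamma)^n$. Since $\eta_s$ is affine in $s$, we obtain

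$$\|\eta_s\|_\infty\lesssim\varepsilon\quad(0\le s\le1/\rho),\qquad\|\eta_1\|_\infty\lesssim\rho\varepsilon . \tag{6}$$

The left side of (3) is $\lesssim1$. We may therefore assume that $\rho\varepsilon\le1$ and that $\|\eta_s\|_\infty\le1/2$ for $0\le s\le1/\rho$, since otherwise (3) is immediate.

For these $s$, $G_s$ has a right inverse of norm $\lesssim1$. It is $R_{\theta(s)}$ if $c>0$, and $T(I+\eta_s)^{-1}$ if $c=0$.

**B) The difference $D$ is transported along the segment.** Let a prime denote the first $n-c$ rows of a matrix and a double prime its last $c$ rows. Let $R$ consist of the last $c$ columns of $R_{\theta^\circ}$, and put $H_s=G_s''R$. This $c\times c$ matrix is affine in $s$. Also $H_1=I$ and $G_1'R=0$. Define

$$Z_s=(\det H_s)D-R\,\operatorname{adj}(H_s)\,G_s''D,\qquad Y_s=Z_s-T\,G_s'Z_s ,$$

with $Z_s=D$ when $c=0$. As polynomials in $s$, $Z_s$ has degree at most $c$ and $Y_s$ has degree at most $c+1$.

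By construction $G_s''Z_s=0$. Hence $G_sZ_s=LG_s'Z_s$ and $G_sY_s=-\eta_sG_s'Z_s$. It follows that

$$|Y_s|\lesssim|D|,\qquad\|G_sY_s\|_2\lesssim\varepsilon|D|\qquad(0\le s\le1/\rho). \tag{7}$$

At $s=1$ we have $G_1D=-\eta_1$. Thus $Y_1=D+R\eta_1''+T\eta_1'$, and

$$|Y_1-D|\lesssim\rho\varepsilon . \tag{8}$$

**C) Minimality of $\theta$ makes a polynomial small.** If $D=0$, the left side of (3) vanishes, so suppose $D\ne0$. Let $\psi(s)=\langle T,Y_s\rangle$.

For $0\le s\le1/\rho$ and $|\lambda|\le1$, apply (4) to $\theta(s)$ and $X=T+\lambda Y_s/|D|$. By minimality, (6) and (7),

$$|T|^2=J^*_\theta\le J^*_{\theta(s)}\le|T|^2+2\lambda\frac{\psi(s)}{|D|}+CM^\kappa(\lambda^2+\varepsilon).$$

Take $\lambda=\pm\sqrt\varepsilon$, or let $\lambda\to0$ from both sides if $\varepsilon=0$. This gives $|\psi(s)|\lesssim\sqrt\varepsilon\,|D|$.

**D) Extrapolation.** By (5), $|\psi(1)|\lesssim\rho^{c+1}\sqrt\varepsilon\,|D|$. Since $J^*_{\theta^\circ}=|T+D|^2$, (8) yields

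$$J^*_\theta-J^*_{\theta^\circ}+|D|^2=-2\langle T,D\rangle\lesssim\rho^{c+1}\sqrt\varepsilon\,|D|+\rho\varepsilon .$$

Consequently

$$J^*_\theta-J^*_{\theta^\circ}+\tfrac12|D|^2\lesssim\rho^{2c+2}\varepsilon .$$

In the other direction, (4) applied to $\theta^\circ$ and $X=T$ gives $J^*_{\theta^\circ}-J^*_\theta\lesssim\rho\varepsilon$. Together these inequalities bound both $|J^*_\theta-J^*_{\theta^\circ}|$ and $|D|^2$. The last $m$ rows of $D(0)$ are $(K_{\theta^\circ}-K_\theta)L$, so (3) follows. □

### 3.2. Discussion

Condition ii) corresponds to $\rho=1$. Theorem 1 allows the unfalsified set to miss the true system by any dilation factor $\rho$, provided the disagreement is small compared with $\rho^{-2c-2}$.

For a least squares ellipsoid with threshold $\mu_t$, we shall find $\rho$ at most of order $\mu_t^{-1/2}$, and an average disagreement at most of order $(\mu_t/t)^{1/2}$, up to logarithms. The right side of (3) then has order $(t\mu_t^{2c+1})^{-1/2}$. This is the source of the exponent $1/(2c+1)$.

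Step C perturbs the optimal response by a small amount in both directions. Nothing similar is possible at an isolated action, which explains the contrast with the two-armed bandit.

## 4. An application: adaptive LQG control with a small threshold

### 4.1. Problem position

Let $\mu_t>0$ be deterministic and nonincreasing. We work under either of two assumptions.

**Assumption A.** $\Theta$ is compact and convex, and all its elements are stabilizable.

**Assumption B.** $\Theta$ is closed and convex, $\theta^\circ$ is controllable, $c=0$, and $\mu_t$ is constant.

Define

$$\phi_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad V_t=I+\sum_{k<t}\phi_k\phi_k^T,\qquad\|\theta\|_{V_t}=\|\theta V_t^{1/2}\| ,$$

$$\hat\theta_t=\arg\min_{\theta\in\Theta}\Big\{\|\theta\|^2+\sum_{k<t}|x_{k+1}-\theta\phi_k|^2\Big\},\qquad U_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\mu_t\}.$$

The estimate is constrained to $\Theta$ so that $U_t$ is nonempty however small the threshold.

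**Adaptive control method**

Set $u_1=0$. For $t\ge2$:

1. Declare $t$ a *revision time* if $t=2$, or if $\det V_t>(2+|x_t|)\det V_\tau$, where $\tau$ is the preceding revision time.
2. At a revision time choose $\theta_t\in\arg\min_{U_t}J^*$. Otherwise keep $\theta_t=\theta_{t-1}$.
3. Apply $u_t=K_{\theta_t}x_t$.

Step 1 modifies the determinant test of Abbasi-Yadkori and Szepesvári (2011). The term $|x_t|$ makes revisions rare while the state is large. As a result, we need neither a common Lyapunov function nor an initial stabilizing gain.

We write $P_t,K_t,F_t,\Phi_t,J_t$ for the quantities associated with $\theta_t$. From now on, $\tau=\tau(t)$ is the last revision time not exceeding $t$. Also put

$$r_t=\operatorname{tr}V_t,\qquad g_t=\phi_t^TV_t^{-1}\phi_t,\qquad e_t=(\theta^\circ-\theta_t)\phi_t,\qquad\mathcal F_t=\sigma(w_2,\dots,w_t).$$

### 4.2. Optimality without condition ii)

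We use three known facts.

**(P1)** Let $h_k$ be $\mathcal F_k$-measurable vectors, let $\nu_k$ be a fixed component of $w_k$, and put $\Gamma_t=I+\sum_{k<t}h_kh_k^T$. With probability at least $1-\delta$, for all $t$,

$$\Big|\Gamma_t^{-1/2}\sum_{k<t}h_k\nu_{k+1}\Big|^2\le\log\det\Gamma_t+2\log(1/\delta).$$

This is Theorem 1 of Abbasi-Yadkori et al. (2011).

**(P2)** For an adapted sequence with values in $[0,1]$, its sum and the sum of its one-step conditional expectations a.s. either both converge or are asymptotically equivalent, Freedman (1973).

**(P3)** A sum of $N$ martingale differences is a.s. $O(\sqrt{s_N}\log s_N)$, where $s_N$ is $2$ plus the sum of their conditional variances. This follows from the martingale strong law, Hall and Heyde (1980), Theorem 2.18.

The first lemma supplies the quantities $\rho$ and $M$ of Theorem 1.

**Lemma 1.** *Under A or B the method is well defined. Almost surely,*

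$$\beta_t:=\|\hat\theta_t-\theta^\circ\|_{V_t}=O\big(\sqrt{\log r_t}\big).$$

*At every revision time $\tau\le N$, Theorem 1 applies to $U_\tau$ and $\theta_\tau$, with $\bar\theta=\hat\theta_\tau$, with $\rho_\tau=\max(1,\beta_\tau/\sqrt{\mu_\tau})$, and with a bound $M=M_N$. This bound is constant under A. Under B it is a.s. at most a constant times a power of $\log r_N$, with exponent depending only on $n,m$.*

*Proof.* The minimizer of the least squares criterion over all matrices differs from $\theta^\circ$ by

$$\Big(\sum_{k<t}Lw_{k+1}\phi_k^T-\theta^\circ\Big)V_t^{-1}.$$

The estimate $\hat\theta_t$ is its projection on the convex set $\Theta$ in the norm $\|\cdot\|_{V_t}$. Projection does not increase the distance from $\theta^\circ$, so (P1) gives the bound on $\beta_t$.

By convexity, $\theta(s)=\hat\theta_\tau+s(\theta^\circ-\hat\theta_\tau)$ lies in $U_\tau$ for $0\le s\le1/\rho_\tau$. Under A, the remaining claims follow from compactness and the continuity of $P_\theta$.

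Under B, $J^*$ is the increasing limit of continuous finite-horizon costs. It is therefore lower semicontinuous and attains its minimum on the compact set $U_\tau$.

Let $\mathcal C(s)$ be the controllability matrix of $\theta(s)$. The polynomial $\det(\mathcal C(s)\mathcal C(s)^T)$ has degree at most $2n^2$ and a fixed positive value at $s=1$. By (5), it is at least $\rho_\tau^{-2n^2}/C$ for some $s\in[0,1/\rho_\tau]$. Moreover, $\|\theta(s)\|\le\|\theta^\circ\|+\beta_\tau$ throughout $[0,1]$.

For that model, the minimum-energy input steering a unit vector to zero in $n$ steps has total cost bounded by a polynomial in $\rho_\tau$ and $\beta_\tau$. A bound of the same kind follows for $\|P_\tau\|\le J_\tau\le J^*_{\theta(s)}$. Since $\mu_t$ is constant, the claim is proved. □

In estimates up to time $N$, the symbol $\lesssim$ now refers to $M_N$.

The eigenvalues of $V_\tau^{-1}V_t$ are at least one, and their product is at most $2+|x_t|$. Together with $\|\theta_t-\theta^\circ\|_{V_\tau}\le\beta_\tau+\sqrt{\mu_1}$, this gives

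$$V_t\preceq(2+|x_t|)V_\tau,\qquad|e_t|^2\le C(\log r_t)(2+|x_t|)\,g_t . \tag{9}$$

The following stability result is proved in Appendix A.

**Lemma 2.** *Under A or B, almost surely, there are $O(\log N)$ revision times up to $N$, and*

$$\max_{t\le N}|\phi_t|\le N^{o(1)},\qquad\sum_{t\le N}\min(1,g_t)=O(\log N),$$

$$\sum_{t=2}^N|e_t|^2\le N^{o(1)},\qquad\sum_{t\le N}(2+|x_t|)^3\lesssim N .$$

In particular, $\log r_N=O(\log N)$. We next obtain condition i), with a rate.

**Lemma 3.** *Under A or B, $\big|\sum_{t=2}^N(\ell_t-J_t)\big|\lesssim\sqrt N\log N$ a.s.*

*Proof.* We have $x_{t+1}=F_tx_t+e_t+Lw_{t+1}$ and $\ell_t=|x_t|_{P_t}^2-|F_tx_t|_{P_t}^2$. Hence

$$\ell_t-J_t=\big(|x_t|_{P_t}^2-|x_{t+1}|_{P_t}^2\big)+e_t^TP_t(2x_{t+1}-e_t)+\xi_{t+1},$$

where $\xi_{t+1}=2(Lw_{t+1})^TP_tF_tx_t+|Lw_{t+1}|_{P_t}^2-J_t$.

The first term telescopes between revisions. By Lemma 2, its sum is at most $N^{o(1)}$ in modulus.

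In the second term, the part quadratic in $e_t$ contributes at most $N^{o(1)}$. So do the $O(\log N)$ times with $g_t>1$. For the other times, (9) and the Schwarz and Hölder inequalities give

$$\sum|e_t||x_{t+1}|\lesssim\Big(\log N\sum\min(1,g_t)\Big)^{1/2}\Big(\sum(2+|x_t|)|x_{t+1}|^2\Big)^{1/2}\lesssim\sqrt N\log N .$$

The $\xi_{t+1}$ are martingale differences whose conditional variances have sum $\lesssim N$. Fact (P3) completes the proof. □

It remains to bound the disagreement $\varepsilon_t:=\varepsilon(U_\tau,\theta_t)$.

**Lemma 4.** *Under A or B, $\sum_{t=2}^N\varepsilon_t/\sqrt{\mu_{\tau(t)}}\lesssim\sqrt N\log N$ a.s.*

*Proof.* Let $\tilde F_t=\theta^\circ\Phi_t$ be the true closed-loop matrix, and put

$$\Psi_t=V_\tau^{-1/2}\Phi_t,\qquad\omega_t=\max_{0\le j<n}\|\Psi_t\tilde F_t^jL\|\lesssim1 .$$

Take $\theta'\in U_\tau$ and set $E=(\theta'-\theta_t)\Phi_t$. For $j<n$,

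$$\|E\|\lesssim\sqrt{\mu_\tau},\qquad\|E\tilde F_t^jL\|\le2\sqrt{\mu_\tau}\,\omega_t,\qquad\|(\tilde F_t-F_t)\tilde F_t^jL\|\le C\sqrt{\log N}\,\omega_t .$$

The identity $\tilde F^j-F^j=\sum_{i<j}F^{j-1-i}(\tilde F-F)\tilde F^i$ then gives

$$\varepsilon_t\lesssim\sqrt{\mu_\tau\log N}\;\omega_t . \tag{10}$$

To sum the $\omega_t$, define

$$\tilde x_t=\tilde F_t^nx_t+\sum_{j<n}\tilde F_t^jLw_{t+n-j},\qquad\zeta_t=\frac{\min(1,|\Psi_t\tilde x_t|^2)}{2+|\tilde x_t|}.$$

If none of $t+1,\dots,t+n$ is a revision time, then $\tilde x_t=x_{t+n}$, and (9) gives $\zeta_t\le\min(1,g_{t+n})$. By Lemma 2, $\sum_{t\le N}\zeta_t=O(\log N)$.

Given $\mathcal F_t$, some component of $\Psi_t\tilde x_t$ is Gaussian with variance at least $\omega_t^2/d$. Whatever its mean, its square is at least $\omega_t^2/d$ with probability at least $0.3$. By Markov's inequality, $2+|\tilde x_t|\lesssim2+|x_t|$ with conditional probability at least $0.9$. Thus

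$$\frac{\omega_t^2}{2+|x_t|}\lesssim\mathbb E[\zeta_t\mid\mathcal F_t].$$

Since $\zeta_t$ is $\mathcal F_{t+n}$-measurable, (P2) applies along each residue class modulo $n$. It gives $\sum_{t\le N}\omega_t^2/(2+|x_t|)\lesssim\log N$.

By the Schwarz inequality and Lemma 2, $\sum_{t\le N}\omega_t\lesssim\sqrt{N\log N}$. Now use (10). □

These lemmas and Theorem 1 give the main result.

**Theorem 2.** *Apply the adaptive control method to system (1).*

*(a) Under Assumption A,*

$$\mathrm{Reg}_N=O\big(\mu_N^{-c-1/2}\sqrt N\,\log^{c+2}N\big)\quad a.s. \tag{11}$$

*In particular, $\mu_t=\mu_1t^{-\alpha}$ achieves the ideal objective for every $\mu_1>0$ and $0\le\alpha<1/(2c+1)$.*

*(b) Under Assumption B, $\mathrm{Reg}_N=O(\sqrt N\log^kN)$ a.s., where $k$ depends only on $n,m$.*

*Proof.* By Lemmas 1 and 2, $\rho_\tau^2\le C(\log N)/\mu_\tau$ for $\tau\le N$. Theorem 1 and the monotonicity of $\mu_t$ give

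$$\sum_{t=2}^N|J_t-J^*_{\theta^\circ}|\lesssim\mu_N^{-c-1/2}(\log N)^{c+1}\sum_{t=2}^N\frac{\varepsilon_t}{\sqrt{\mu_{\tau(t)}}} .$$

Apply Lemma 4, add the bound of Lemma 3, and insert the bound on $M_N$ from Lemma 1. □

For scalar systems the controller can be recomputed at every step, as in Bittanti and Campi (2006).

**Theorem 3.** *Let $n=m=1$ and let Assumption A hold. If every $t\ge2$ is made a revision time, then (11) holds with $c=0$.*

*Proof.* Lemma 1 and (9) are unchanged. The four displayed bounds of Lemma 2 also hold, as shown at the end of Appendix A.

Here $\varepsilon_t|x_t|\le2\sqrt{\mu_tg_t}$. Theorem 1 therefore gives

$$(K_t-K_{\theta^\circ})^2x_t^2\le C\mu_N^{-1/2}(\log N)\sqrt{g_t}\,|x_t| .$$

The times with $g_t>1$ contribute at most $N^{o(1)}$ to the sum of the left side. By the Schwarz inequality, the others contribute $O(\mu_N^{-1/2}\sqrt N\log^{3/2}N)$.

With $p=P_{\theta^\circ}$, completion of the square gives

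$$\ell_t-p=p(x_t^2-x_{t+1}^2)+\big(1+p(B^\circ)^2\big)(K_t-K_{\theta^\circ})^2x_t^2+p\big(2w_{t+1}\theta^\circ\phi_t+w_{t+1}^2-1\big).$$

The first term telescopes, and the last has sum $O(\sqrt N\log N)$ by (P3). □

Condition ii) can indeed fail while Theorem 2 holds. The next statement is proved in Appendix B.

**Proposition 1.** *Under Assumption B with $\Theta=\mathbb R^{n\times d}$, almost surely $\theta^\circ\notin U_\tau$ at infinitely many revision times.*

### 4.3. Limits of the result

At the critical rate, the whole threshold may be spent on a parameter that is already well known, leaving nothing for exploration.

**Theorem 4.** *Fix $n,m\ge1$, $0\le c<n$, $\delta\in(0,1)$, and a threshold $\mu_t=O(t^{-1/(2c+1)})$. There are $Q\succ0$, $x_1$, a set $\Theta$ satisfying Assumption A, and $\theta^\circ\in\Theta$ with the following property. With probability at least $1-\delta$, the input is identically zero and the average cost is strictly larger than $J^*_{\theta^\circ}$. This holds whatever the revision times after $t=2$.*

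*Proof.* Put $k=c+1$. It suffices to treat $n=k$ and $m=1$, since pure-noise states and ineffective inputs with known zero coefficients can be appended.

Superscripts denote state components, and $x^{(k+1)}$ stands for $u$. Let $\Theta$ consist of the stable systems

$$x^{(1)}_{t+1}=ax^{(1)}_t+sx^{(2)}_t+w_{t+1},\qquad x^{(i)}_{t+1}=sx^{(i+1)}_t\quad(2\le i\le k),$$

with $(a,s)\in[1/4,3/4]\times[0,1]$. The true parameter is $(1/2,1)$. Take $Q=qI$ and $x_1=(h,0,\dots,0)^T$, with $h$ and $q$ chosen below.

**A) The optimal cost.** Without noise, and starting from the first unit vector, the first state component has generating function $(1+s^kz^ku(z))/(1-az)$. We have $\|1/(1-az)\|_2\le2$ and $\|1/(1-az)\|_\infty\le4$. The total cost is therefore at least

$$\frac q{1-a^2}-16qs^k\|u\|_2+\|u\|_2^2 .$$

Hence

$$J^*_{(a,s)}\ge\frac q{1-a^2}-64q^2s^{2k}. \tag{12}$$

At $s=0$, equality holds and the optimal gain is zero. For the true system, a small negative input impulse lowers the cost to first order. Zero input is thus strictly suboptimal.

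**B) The unfalsified sets.** As long as the input has been zero, only $y_t=x_t^{(1)}$ can be nonzero, and $y_{t+1}=y_t/2+w_{t+1}$. Put $S_t=1+\sum_{j<t}y_j^2$. The estimate is then $(\hat a_t,0)$, where $\hat a_t$ is the projection on $[1/4,3/4]$ of

$$\tfrac12+\Big(\sum_{j<t}y_jw_{j+1}-\tfrac12\Big)\Big/S_t .$$

Within $\Theta$, the set $U_t$ is given by $S_t(a-\hat a_t)^2+ks^2\le\mu_t$.

Consider this uncontrolled process for all $t$. Its law does not depend on $q$. We have $S_t\ge h^2$ for $t\ge2$, and $S_t=O(t)$ a.s. Using (P1), choose first $h$ and then $\Lambda$ so large that, with probability at least $1-\delta$,

$$\underline a_t:=\hat a_t-\sqrt{\mu_t/S_t}\ge\tfrac14\quad\text{and}\quad\mu_t^{2k-1}S_t\le\Lambda^2\qquad\text{for all }t\ge2 .$$

Finally, take $q<1/(256\Lambda)$.

**C) The selection.** Work on this event, and suppose the input has been zero before time $t$. Then $(\underline a_t,0)\in U_t$. Every $(a,s)\in U_t$ satisfies

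$$s^2\le\mu_t,\qquad a\ge\underline a_t+\frac{s^2}{2\sqrt{\mu_tS_t}} .$$

The derivative of $1/(1-a^2)$ is at least $1/2$ on $[1/4,3/4]$. So (12) gives

$$J^*_{(a,s)}-J^*_{(\underline a_t,0)}\ge\frac{qs^2}{4\sqrt{\mu_tS_t}}\Big(1-256q\sqrt{\mu_t^{2k-1}S_t}\Big),$$

which is positive when $s>0$. Every minimizer therefore has $s=0$. By induction, the input is always zero. □

Theorems 2 and 4 determine the critical exponent. They also show that the power $c+1/2$ of $1/\mu_N$ in (11) cannot be lowered. We do not claim that the logarithmic factors are optimal.

Convexity cannot simply be dropped either.

**Example 2.** In Example 1, keep only the endpoints $[1\ 1]$ and $\theta^\circ=[0\ \ {-3/5}]$. Take $x_1=h\ge2$ with $h^2>\mu_1$.

If $w_2>h$, which has positive probability, then $\hat\theta_2=[1\ 1]$. The squared $V_2$-distance between the two models exceeds $h^2$, so $U_2=\{[1\ 1]\}$.

Under the gain $-5/8$ the two models make identical predictions, and this situation persists forever. The average cost is $5/3$ instead of $25/24$. Yet, with any constant threshold, Theorem 2 gives optimality once the two-point set is replaced by its convex hull. □

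## Appendix A. Proof of Lemma 2

Put $r=r_{N+1}$. Equation (1) gives $\sum_{t=2}^N|w_t|^2\le Cr$, so $N=O(r)$ a.s. Hence $\max_{t\le N}|w_t|\le r^{o(1)}$. By Lemma 1, also $M=M_N\le r^{o(1)}$.

Let $v_t=|x_t|_{P_t}$ and $X=\max_{t\le N}(2+|x_t|)$. If $2\le t<N$ and $t+1$ is not a revision time, (2) gives

$$v_{t+1}\le\gamma v_t+\sqrt M\,(|e_t|+|w_{t+1}|),\qquad(1-\gamma)^{-1}\lesssim1 . \tag{13}$$

Fix $\delta>0$. Call $t<N$ *exceptional* if $g_t>r^\delta$, or if $t+1$ is a revision time with $|x_{t+1}|>r^\delta$. We have $\det V_{t+1}=(1+g_t)\det V_t$ and $1\le\det V_t\le r^d$. Together with the revision rule, this shows that there are at most $2d/\delta$ exceptional times $t\ge2$.

By (9), there is a number $h\le r^{\delta+o(1)}\sqrt X$ that dominates all of the following:

- $v_2$ and $\sqrt M\,r^\delta$;
- $\sqrt M(|e_t|+|w_{t+1}|)/(1-\gamma)$ at every nonexceptional $t$.

At a nonexceptional time, $\max(v_t,h)$ does not increase. This follows from (13) if $t+1$ is not a revision time, and from $v_{t+1}\le\sqrt Mr^\delta$ if it is.

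At an exceptional time, (1) and (2) show that $\max(v_t,h)$ is multiplied by at most $r^{o(1)}$. The number of these times is bounded, so

$$X\le r^{\delta+o(1)}\sqrt X .$$

Since $\delta$ is arbitrary, $\max_{t\le N}|\phi_t|\le r^{o(1)}$. Then $r\le d+Nr^{o(1)}$, whence $r\le N^{1+o(1)}$. This proves the first bound.

Each revision after the first at least doubles the determinant, so there are $O(\log N)$ revisions. The second bound follows from

$$\sum_{t\le N}\min(1,g_t)\le2\log\det V_{N+1}=O(\log N).$$

Since $g_t\le|\phi_t|^2\le N^{o(1)}$, (9) gives the third bound.

For the fourth, note that (13) holds for all $2\le t<N$ once a term of size $N^{o(1)}$ is added at the $O(\log N)$ times preceding revisions. Take $\ell^3$ norms in $t$, and use $\sum|w_t|^3=O(N)$ and $\sum|e_t|^3\le N^{o(1)}$. This gives $\sum_{t=2}^Nv_t^3\lesssim N$. □

In the scalar setting of Theorem 3, use $v_t=|x_t|$ instead. Since $|F_t|\le\gamma$, (13) then holds at every step. Revision times need no separate treatment, and the same argument gives the four displayed bounds.

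## Appendix B. Proof of Proposition 1

Let $y_t$ and $\nu_t$ be the first components of $x_t$ and $w_t$. Put

$$S_t=1+\sum_{j<t}y_j^2,\qquad W_t=\sum_{j<t}y_j\nu_{j+1}.$$

The estimate is unconstrained. Its formula in the proof of Lemma 1 and the Schwarz inequality give

$$\beta_t\ge|W_t-\theta^\circ_{11}|/\sqrt{S_t}.$$

Theorem 2 implies $\sum_{t\le N}|x_t|^2=O(N)$. Also $|y_{t+1}|\ge1$ with conditional probability at least $0.3$. By (P2), $S_t/t$ is therefore a.s. bounded above and away from zero.

Suppose there is no revision in $(\tau,N]$, where $\tau$ is a revision time and $N\ge2\tau$. Some $t\in[N/2,N]$ has $|x_t|=O(1)$, and (9) gives $S_t/S_\tau=O(1)$. Hence $N/\tau=O(1)$. So there are infinitely many revisions, and the ratios of consecutive values $S_\tau$ are bounded.

The increments of $W_t$ are conditionally Gaussian with variances $y_t^2$. On an enlarged probability space we can thus write $W_t=\mathcal B(S_t-1)$ for a Brownian motion $\mathcal B$.

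The process $e^{-u/2}\mathcal B(e^u)$ is stationary and ergodic. For each integer $j\ge2$, it has positive probability of exceeding $j$ throughout an interval of length $\log j$. Almost surely, therefore, for every such $j$ there are arbitrarily late intervals $[s,js]$ on which $\mathcal B(\sigma)>j\sqrt\sigma$.

For large $j$, every sufficiently late interval of this form contains a value $S_\tau-1$. Hence $\limsup\beta_\tau=\infty$ along the revision times, whereas $\mu_\tau$ is constant. □
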